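# Denoiser-loss estimators, twice-universal denoising and index coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how reliably the loss of a denoiser can be estimated from noisy data, and what it costs to choose among denoisers, when contexts have arbitrary shape. The channel is discrete, memoryless, known and invertible. The data consist of $n$ frames of $t$ symbols, and a directed graph $G$ specifies which other frames may be consulted in choosing the symbol-by-symbol rules applied to a frame. We show that both questions are governed by the index coding capacity region of $G$. For vertex-transitive $G$ with broadcast rate $\beta$, the standard unbiased estimator obeys Hoeffding's bound for $t\beta$ independent terms, and minimizing it over $N$ denoisers has regret $O(\min\{1,\sqrt{\ln N/(t\beta)}\})$. These bounds, and their versions for general $G$, hold for all $n$ and $t$.**

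**Conversely, suppose that no single symbol-by-symbol rule is optimal for all inputs. Let $t\to\infty$ with $G$ fixed, and with the class size or the confidence level exponential in $t$. Then, in the worst case, no loss estimator improves the accuracy, and no denoiser improves the regret, by more than a factor that depends only on the channel and the loss. In the same limit we find exactly the worst-case bias caused by selection, for every $G$, and the minimax regret against the best expected loss, for window graphs. For $t=1$, vertex-transitive $G$, the binary symmetric channel and Hamming loss, the estimator's worst-case exponent at a small fixed deviation equals the optimal binary index code length up to a factor $O(\log n)$.**

## I. Introduction

A denoiser observes the output of a known discrete memoryless channel and reconstructs the input, an arbitrary individual sequence. Since its loss cannot be observed, choosing among denoisers is harder than choosing among compressors. The difficulty first arose in selecting the window size of the DUDE [1], and an unbiased loss estimator was proposed for this purpose in [2].

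Ordentlich, Viswanathan and Weinberger [3], [4] asked when this estimator concentrates, and used it to construct twice-universal denoisers. They found two very different behaviors. For a fixed sliding window denoiser of order $k$, the probability of a given error is exponentially small in $n/k$, by a result of Moon and Weissman [5]. For the DUDE, whose rule depends on the whole sequence, it can be of order $n^{-1/2}$. They also studied a modified estimator that freezes the data-dependent rule, and identified its bias as the obstacle to extending their analysis.

Ordentlich [6] later gave sufficient conditions for concentration in terms of lookahead and context size, and showed that any two denoisers can be combined on the binary symmetric channel. Lower bounds on the regret against sliding window denoisers appear in [7]. The exponential bound in [5] is proved by deinterleaving: the positions are split into classes that do not consult one another, and Hoeffding's inequality is applied in each class. Janson's fractional coloring bound [8] is the general form of this argument.

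These results leave open which property of a context system determines how far an estimated loss can be trusted. We answer this for a general context graph $G$, whose vertices are frames of $t$ symbols. The case $t=1$ is the model of [3]. Long frames arise in self-supervised denoising, where an entire block is hidden from the predictor applied to it [9], [10].

The answer comes from index coding [11], in which one broadcast must deliver a separate message to each vertex of a graph, and each vertex already knows its neighbors' messages. The estimator is unbiased because the rules applied to a frame are chosen without seeing that frame's noise. However, the name of a selected denoiser is a message heard at every frame, and together with the context it can reveal the noise. The shortest such message is an index code.

For vertex-transitive $G$ with broadcast rate $\beta$, our main result is that the worst-case minimax regret against $N$ denoisers is of order

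$$\min\Big\{1,\sqrt{\frac{\ln N}{t\beta}}\Big\}.$$

The same expression gives the best accuracy of a loss estimate that may fail with probability $2/N$. The constants do not depend on $G$. The upper bounds hold for every $t$. The lower bounds apply to all estimators and all denoisers, for nontrivial channels and losses, as $t\to\infty$ with $G$ and $(\ln N)/t$ fixed.

Section III treats $t=1$. Section IV proves the upper bounds for all graphs and determines the worst-case bias of the frozen estimator for long frames. Section V proves the lower bounds and gives an exact regret formula for windows. Section VI constructs a denoiser that also adapts to an unknown graph, and shows that both deinterleaving and variance calculations can misjudge the effective sample size by a power of $n$.

The closest precedent outside denoising is the guessing game of Riis [12], in which every vertex guesses its own uniform value from those of its neighbors. The probability that all guesses are exactly right is known to be governed by index coding [13], [14]. Lemma 3 and Theorem 4 extend that connection to partial information and arbitrary product distributions. We also use Marton's covering argument [15] and conditioning method [16], the information-theoretic treatment of selection bias of Russo and Zou [17], and Wyner's soft covering in the form given by Cuff [18].

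## II. Notation and preliminaries

Information is measured in nats. The channel has a finite input and output alphabet $\mathcal A$ and an invertible transition matrix $\Pi$. The loss function is $\Lambda:\mathcal A^2\to[0,\Lambda_{\max}]$. The clean data are $x=(x_1,\dots,x_n)$, with frames $x_i=(x_{i1},\dots,x_{it})\in\mathcal A^t$, and $Z$ is the channel output. For a set $A$ of frames, $z_A=(z_i)_{i\in A}$.

A *rule* is a map $s:\mathcal A\to\mathcal A$. A *context graph* $G$ assigns to each $i$ a set $N(i)\subseteq\{1,\dots,n\}\setminus\{i\}$. A *$G$-denoiser* $f$ chooses rules $s_{ih}$, $1\le h\le t$, as arbitrary functions of $z_{N(i)}$, and outputs $s_{ih}(z_{ih})$.

For $t=1$, the sets $N(i)=\{j:0<|i-j|\le k\}$ allow all sliding window denoisers of order $k$, and the complete graph allows all denoisers. Frames of length $t$ amount to the case $t=1$ with each vertex replaced by $t$ nonadjacent copies. A *clique* is a set whose members all consult one another. A set is *acyclic* if it can be ordered so that, within the set, each member consults only earlier ones.

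The loss of $f$ and its estimate from [2] are

$$L_f=\frac1{nt}\sum_{i,h}\Lambda(x_{ih},s_{ih}(z_{ih})),\qquad \hat L_f=\frac1{nt}\sum_{i,h}\hat\Lambda(z_{ih},s_{ih}),\tag{1}$$

where

$$\hat\Lambda(z,s)=\sum_{a}\Pi^{-1}(z,a)\sum_{z'}\Pi(a,z')\Lambda(a,s(z')).$$

Let $\xi(a,s,z)=\Lambda(a,s(z))-\hat\Lambda(z,s)$, and fix $\Delta>0$ with $|\xi|\le\Delta$. Then $\sum_z\Pi(a,z)\xi(a,s,z)=0$ for all $a$ and $s$, and

$$L_f-\hat L_f=\frac1{nt}\sum_i g_i,\qquad g_i=\sum_h\xi(x_{ih},s_{ih},Z_{ih}).\tag{2}$$

Given the other frames, $g_i$ is a sum of $t$ independent terms of mean zero. Applying this to the complete graph on all $nt$ symbols shows that (1) is unbiased for every denoiser.

We use three measures of performance. For a class $\mathcal F$ of denoisers, the minimax regrets are

$$\rho(\mathcal F)=\min_g\max_xE\Big[L_g-\min_{f\in\mathcal F}L_f\Big],\qquad \bar\rho(\mathcal F)=\min_g\max_x\Big[EL_g-\min_{f\in\mathcal F}EL_f\Big].$$

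Here $g$ ranges over all randomized denoisers, with no restriction on contexts. The first benchmark is the one used in [3], and $\bar\rho\le\rho$. Let $\rho_G(t,r)$ and $\bar\rho_G(t,r)$ be the maxima over classes of at most $e^{tr}$ $G$-denoisers.

The *accuracy* $a_G(t,r)$ is the infimum of the numbers $a$ such that every $G$-denoiser $f$ has some estimator $T_f(Z)$, possibly randomized, with

$$\max_x\Pr(|T_f-L_f|>a)\le2e^{-tr}.$$

An *index code* for $G$ with message sizes $m_1,\dots,m_n$ has an encoder that maps $(w_1,\dots,w_n)$ to a broadcast value $j$. Its $i$th decoder recovers $w_i$ from $(j,w_{N(i)})$ for every message tuple. Let $K_G(m_1,\dots,m_n)$ be the least number of broadcast values needed. This function is nondecreasing and submultiplicative, and lies between $\max_i m_i$ and $\prod_i m_i$. By Fekete's lemma, for $R\in[0,\infty)^n$ the limit

$$\|R\|_G=\lim_{\ell\to\infty}\frac1\ell\ln K_G\big(\lceil e^{\ell R_1}\rceil,\dots,\lceil e^{\ell R_n}\rceil\big)$$

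exists. It is nondecreasing, positively homogeneous and subadditive in $R$, and

$$\max_iR_i\le\|R\|_G\le\sum_iR_i.\tag{3}$$

It is therefore convex and continuous. The *capacity region* is $\{R:\|R\|_G\le1\}$, and the *broadcast rate* is $\beta(G)=\|(1,\dots,1)\|_G$.

For a concave nondecreasing function $u:[0,\infty)\to[0,\infty)$, define

$$u_G(r)=\sup\Big\{\frac1n\sum_iu(R_i):\|R\|_G\le r\Big\}.\tag{4}$$

This function is nonnegative, nondecreasing and concave, hence also subadditive. For $r>0$ the supremum may be restricted to $\|R\|_G<r$, since $u(\lambda R_i)\ge\lambda u(R_i)$ for $0\le\lambda\le1$. If $G$ is vertex-transitive, averaging $R$ over automorphisms gives

$$u_G(r)=u\big(r/\beta(G)\big).\tag{5}$$

Most of our bounds are in terms of $\Phi_G$, where

$$\Phi(R)=\min\{1,\sqrt{2R}\}.$$

We will remove decoding errors by a standard translation argument (cf. [19]).

*Lemma 1:* If an encoder with $K$ values and its decoders are correct on at least half of the message tuples, then $K_G(m_1,\dots,m_n)\le K(1+\log_2\prod_im_i)$.

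*Proof:* Regard the tuples as elements of $\prod_i\mathbb Z_{m_i}$, and draw $d=1+\lfloor\log_2\prod_im_i\rfloor$ independent uniform shifts. The probability that none of them moves a given tuple into the correctly decoded set is at most $2^{-d}<1/\prod_im_i$. Some list of $d$ shifts therefore serves all tuples. The sender names a suitable shift and encodes the shifted tuple. Each receiver shifts its side information, decodes, and undoes the shift. ∎

## III. Pathological denoisers

We begin with $t=1$. Let $K_2=K_G(2,\dots,2)$, so that $\ln K_2$ is the optimal index code length for one-bit messages. A short code produces a denoiser that defeats the estimator. On a vertex-transitive graph, every denoiser that defeats the estimator also produces a short code.

*Theorem 2:* Let $t=1$ and $n\ge2$.

(a) Consider the binary symmetric channel with crossover probability $0<\delta<\frac12$ and Hamming loss. For every $G$ and $x$ there is a $G$-denoiser $f$ with

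$$\Pr\Big(L_f-\hat L_f\ge\frac{\delta}{1-2\delta}\Big)\ge\frac1{K_2}.$$

There is also a class of at most $K_2+1$ $G$-denoisers over which minimizing $\hat L_f$ has regret $\delta$ on the all-zero input.

(b) Let $G$ be vertex-transitive. For every invertible channel, every loss, every $G$-denoiser $f$, every $x$ and every $\tau>0$,

$$\Pr\big(|L_f-\hat L_f|\ge\tau\big)\le6\exp\Big(-\frac{\tau^2\ln K_2}{34\Delta^2\ln(2n)}\Big).$$

*Proof:* (a) The unique rule minimizing $\hat\Lambda(z,s)$ is the constant rule with value $z$, and the minimum is $-\delta/(1-2\delta)$. Take an optimal binary index code. Let $f_j$ use at position $i$ the constant rule whose value is decoded from $(j,z_{N(i)})$.

When $j$ is the encoding of $z$, we have $\hat L_{f_j}=-\delta/(1-2\delta)$, while $L_{f_j}\ge0$. Some $j$ is the encoding of $Z$ with probability at least $1/K_2$, which proves the first claim.

Now add the all-zero denoiser to the $f_j$. Every minimizer of the estimated loss outputs $z$. On the all-zero input its expected loss is $\delta$, while the best loss in the class is zero.

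(b) Let $\mathcal E=\{L_f-\hat L_f\ge\tau\}$ have probability $p>0$, so that $\tau\le\Delta$. We construct a code for bits $b_1,\dots,b_n$, at first using public randomness.

In one round, draw a uniform automorphism $\sigma$. For each $1\le j\le\lceil1/p\rceil$, draw two independent channel outputs $Z^{j,0},Z^{j,1}$ for the input $x$. Define $Y^j$ by

$$Y^j_{\sigma(i)}=Z^{j,b_i}_{\sigma(i)}.$$

The $Y^j$ are independent channel outputs, and are independent of $\sigma$. The sender announces the first $j$ with $Y^j\in\mathcal E$, or announces failure. The round succeeds with probability at least $1-e^{-1}>\frac12$, and there are at most $3/p$ possible announcements.

Put $v=\sigma(i)$. Receiver $i$ knows $Y^j_{N(v)}$, so it can compute the rule $s=s_v(Y^j_{N(v)})$ and the score

$$T=\xi(x_v,s,Z_v^{j,1})-\xi(x_v,s,Z_v^{j,0}).$$

On failure it sets $T=0$.

Given $\sigma$ and all the $Y$'s, the unused symbol $Z_v^{j,1-b_i}$ has law $\Pi(x_v,\cdot)$, so its term has mean zero. Given success, $v$ is uniform and independent of $Y^j\in\mathcal E$, so by (2) the other term has mean at least $\tau$. Thus $(2b_i-1)ET\ge\tau/2$, and $|T|\le2\Delta$.

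Perform $m=\lceil32(\Delta/\tau)^2\ln(2n)\rceil$ independent rounds, and decode by the sign of the total score. By Hoeffding's inequality, each receiver errs with probability at most $1/(2n)$. Some value of the public randomness therefore works for half of the message tuples. Lemma 1 gives

$$\ln K_2\le m\ln\frac3p+\ln(n+1)\le34\frac{\Delta^2}{\tau^2}\ln(2n)\ln\frac3p.$$

Solving for $p$ bounds the upper tail. Replacing $\xi$ by $-\xi$ bounds the lower tail. ∎

The goal set in [3] is super-polynomial concentration. For vertex-transitive graphs, it holds for all $G$-denoisers if $\ln K_2/\ln^2n\to\infty$. In the setting of part (a), it fails if $\ln K_2=O(\ln n)$.

## IV. Concentration for general context graphs

We now allow every graph and frame length. Working with the capacity region also removes the logarithmic factor of Theorem 2.

Let $P=\prod_iP_i$ be a product distribution on a product of finite sets, and let $Q\ll P$. Define

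$$D_i(Q)=E_Q\ln\frac{Q(Z_i\mid Z_{N(i)})}{P_i(Z_i)}.$$

*Lemma 3:* For all $G$, $P$ and $Q$,

$$\|(D_1(Q),\dots,D_n(Q))\|_G\le D(Q\|P).$$

*Proof:* Let $Q_i$ be the marginals of $Q$. Put $I_i=I_Q(Z_i;Z_{N(i)})$ and $C=D(Q\|\prod_iQ_i)$. Then

$$D_i(Q)=I_i+D(Q_i\|P_i),\qquad D(Q\|P)=C+\sum_iD(Q_i\|P_i).$$

By subadditivity and (3), it suffices to prove $\|(I_1,\dots,I_n)\|_G\le C$.

Fix $\epsilon>0$. Let $\mathcal T$ be the set of tuples $y=(y_1,\dots,y_n)$ of length-$\ell$ sequences satisfying

$$0<Q^\ell(y)\le e^{\ell(C+\epsilon)}\prod_iQ_i^\ell(y_i)\tag{6}$$

and, for every $i$,

$$Q^\ell(y_i\mid y_{N(i)})\ge e^{\ell(I_i-\epsilon)}Q_i^\ell(y_i).\tag{7}$$

By the law of large numbers, $Q^\ell(\mathcal T)\to1$. By (6), the probability of $\mathcal T$ under $\prod_iQ_i^\ell$ is then at least $(1-o(1))e^{-\ell(C+\epsilon)}$.

Take $m_i=\lceil e^{\ell(I_i-2\epsilon)}\rceil$ and $K=\lceil e^{\ell(C+2\epsilon)}\rceil$. For all $i$, $j\le K$ and $w\le m_i$, draw independent sequences $y_i(j,w)\sim Q_i^\ell$. Given the messages, the sender announces the first $j$ for which $(y_i(j,w_i))_i\in\mathcal T$. Such a $j$ exists with probability tending to one.

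Receiver $i$ knows the selected sequences of its neighbors. It looks for the message $w$ for which $y_i(j,w)$ satisfies (7). The correct message passes this test. The choice of $j$ depends only on sequences indexed by the correct messages, so the sequence of an incorrect message is still an independent sample from $Q_i^\ell$. It passes with probability at most $e^{-\ell(I_i-\epsilon)}$. As $m_i-1\le e^{\ell(I_i-2\epsilon)}$, some incorrect message passes with probability at most $e^{-\ell\epsilon}$.

For large $\ell$, some codebook is therefore correct on half of the message tuples. Lemma 1 removes the errors at the cost of a factor $O(\ell)$ in $K$. Hence

$$\big\|\big(\max\{I_i-2\epsilon,0\}\big)_i\big\|_G\le C+2\epsilon.$$

Let $\epsilon\to0$. ∎

The lemma has a dual form, in the style of Finner's generalized Hölder inequality [20]. It shows that the capacity region cannot be replaced by a smaller convex region.

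*Theorem 4:* For $\theta\in[0,\infty)^n$, the following are equivalent.

(i) $\sum_i\theta_iR_i\le\|R\|_G$ for all $R\in[0,\infty)^n$.

(ii) Whenever $Z_1,\dots,Z_n$ are independent and finite-valued, and $Y_i=Y_i(Z_i,Z_{N(i)})\ge0$ satisfy $E[Y_i\mid Z_{N(i)}]\le1$, we have $E\prod_iY_i^{\theta_i}\le1$. Factors with $\theta_i=0$ are omitted.

*Proof:* Assume (i). We may suppose that $A=E\prod_iY_i^{\theta_i}>0$. Let $Q$ have density $\prod_iY_i^{\theta_i}/A$ with respect to the law $P$ of $Z$. Jensen's inequality gives $E_Q\ln Y_i\le D_i(Q)$. By (i) and Lemma 3,

$$\ln A=\sum_i\theta_iE_Q\ln Y_i-D(Q\|P)\le\sum_i\theta_iD_i(Q)-D(Q\|P)\le0.$$

Assume (ii). Take an optimal index code with independent uniform messages $Z_i$, and let $j$ be its most likely broadcast value. Let $Y_i=m_i$ if decoder $i$, given $(j,Z_{N(i)})$, outputs $Z_i$, and let $Y_i=0$ otherwise. Then $E[Y_i\mid Z_{N(i)}]=1$, and (ii) gives $\prod_im_i^{\theta_i}\le K_G(m_1,\dots,m_n)$. Take $m_i=\lceil e^{\ell R_i}\rceil$ and let $\ell\to\infty$. ∎

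We return to denoising.

*Theorem 5:* For all $G$, $t$, $x$ and $r\ge0$, and every $G$-denoiser $f$,

$$\Pr\big(|L_f-\hat L_f|>\Delta\Phi_G(r)\big)\le2e^{-tr}.\tag{8}$$

Moreover, minimizing $\hat L_f$ over any class of at most $e^{tr}$ $G$-denoisers has regret at most $2\Delta\Phi_G(r)$. Hence

$$a_G(t,r)\le\Delta\Phi_G(r),\qquad\bar\rho_G(t,r)\le\rho_G(t,r)\le2\Delta\Phi_G(r).$$

*Proof:* Let $P$ be the law of $Z$, and let $Q\ll P$. By (2) and Hoeffding's lemma,

$$E_P[e^{\lambda g_i}\mid Z_{N(i)}]\le e^{\lambda^2t\Delta^2/2}.$$

As in the preceding proof, this gives $\lambda E_Qg_i\le D_i(Q)+\lambda^2t\Delta^2/2$ for all real $\lambda$. Optimizing $\lambda$, and also using $|g_i|\le t\Delta$, we obtain $|E_Qg_i|\le t\Delta\,\Phi(D_i(Q)/t)$. Lemma 3 now yields

$$\big|E_Q(L_f-\hat L_f)\big|\le\Delta\,\Phi_G\big(D(Q\|P)/t\big).\tag{9}$$

Suppose the event $\{L_f-\hat L_f>\Delta\Phi_G(r)\}$ had probability greater than $e^{-tr}$. Conditioning on it would give a law $Q$ with $D(Q\|P)<tr$ that violates (9). The same argument applies to the other tail, which proves (8).

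Next, let $J=J(Z)$ select a member of the class, and put $p_j=\Pr(J=j)$. Apply (9) to $f_j$ and $Q=P(\cdot\mid J=j)$. By concavity,

$$\big|E(L_{f_J}-\hat L_{f_J})\big|\le\Delta\sum_jp_j\Phi_G\Big(\frac1t\ln\frac1{p_j}\Big)\le\Delta\Phi_G(r).$$

Use this once with $J$ minimizing the estimated loss and once with $J$ minimizing the true loss. Adding the two bounds proves the regret claim. ∎

For vertex-transitive $G$, (5) turns (8) into

$$\Pr\big(|L_f-\hat L_f|>\tau\big)\le2\exp\Big(-\frac{t\,\beta(G)\,\tau^2}{2\Delta^2}\Big).\tag{10}$$

The modified estimator of [3] applies to a denoiser that selects $f_J$ after seeing the data. It reports $\hat L_{f_J}$ as though $J$ had been fixed. We can determine its worst-case bias exactly. Define

$$\Psi(R)=\max\{E\,\xi(X,S,Z):I(S;Z\mid X)\le R\},$$

where the maximum is over joint laws of an input symbol $X$, its channel output $Z$, and a rule $S$ that may depend on both. With the channel fixed, $I(S;Z\mid X)$ is convex in the joint law. Thus $\Psi$ is concave, as well as nonnegative and nondecreasing.

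*Theorem 6:* For every $G$ and $r>0$,

$$\lim_{t\to\infty}\ \max_{x,\mathcal F}\ E\max_{f\in\mathcal F}(L_f-\hat L_f)=\Psi_G(r),$$

where $\mathcal F$ ranges over classes of at most $e^{tr}$ $G$-denoisers. The right side is an upper bound for every $t$.

*Proof:* Let $J(Z)$ attain the inner maximum, and put $tR_i=I(Z_i;J,Z_{N(i)})$. This is the average of $D_i(P(\cdot\mid J=j))$ over $j$. Lemma 3 and convexity give $\|R\|_G\le H(J)/t\le r$.

The selected rules $S_{ih}$ are functions of $(J,Z_{N(i)})$, and the symbols of $Z_i$ are independent. Therefore $\sum_hI(S_{ih};Z_{ih})\le tR_i$. Since

$$E\,\xi(x_{ih},S_{ih},Z_{ih})\le\Psi\big(I(S_{ih};Z_{ih})\big),$$

concavity proves the upper bound.

For the lower bound, fix $R$ and $\epsilon>0$ with $\|R\|_G+n\epsilon<r$. For each $i$, take a law attaining $\Psi(R_i)$, and let the empirical distribution of $x_i$ tend to its input marginal. Apply the rate-distortion theorem, with distortion $\Delta-\xi$, separately to the positions carrying each clean symbol. This gives a list of at most $e^{t(R_i+\epsilon)}$ rule sequences and a map $w_i(z_i)$ into the list. Under the chosen sequence, the expected average of $\xi$ is at least $\Psi(R_i)-o(1)$.

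For large $t$, the indices $w_i$ have an index code with at most $e^{tr}$ broadcast values. At frame $i$, let $f_j$ compute $w_l(z_l)$ for $l\in N(i)$, run decoder $i$ with broadcast value $j$, and use the resulting rule sequence. When $j$ encodes the actual indices, every frame uses its chosen sequence. The expected maximum is thus at least $\frac1n\sum_i\Psi(R_i)-o(1)$. ∎

## V. Limits for every estimator and every denoiser

The examples so far defeat one particular estimator. We now show that, for long frames, no other method escapes the same limit.

For a distribution $p$ on $\mathcal A$, let

$$B(p)=\min_s\sum_{a,z}p(a)\Pi(a,z)\Lambda(a,s(z)).$$

Call $(\Pi,\Lambda)$ *nontrivial* if no single rule attains this minimum for all $p$. Equivalently, $B$ is not affine. For example, the binary symmetric channel with $0<\delta<\frac12$ and Hamming loss has $B(p)=\min\{p(0),p(1),\delta\}$. In the trivial case, one fixed rule does as well in expectation as every denoiser, on every input.

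Define

$$\Gamma(R)=\sup\big\{E\,B(P_{X|V})-E\,B(P_{X|U,V}):I(U;Z\mid V)\le R\big\}.\tag{11}$$

The supremum is over finite-valued $(U,V,X)$, with $Z$ obtained by passing the symbol $X$ through the channel. The function $\Gamma$ is nonnegative and nondecreasing. It is concave because $V$ can include a time-sharing variable.

*Lemma 7:* If $(\Pi,\Lambda)$ is nontrivial, there is $c=c(\Pi,\Lambda)>0$ such that $\Gamma\ge2c\,\Phi$.

*Proof:* The function $B$ is concave and piecewise linear, and is not affine on some segment. Let $p$ be a breakpoint inside that segment. For a short enough vector $d$ along it, $p\pm d$ are distributions, and there is $\kappa>0$ with

$$B(p)-\tfrac12B(p+\lambda d)-\tfrac12B(p-\lambda d)=\kappa\lambda,\qquad0\le\lambda\le1.$$

Let $V$ be constant, let $U$ be a uniform sign, and let $X\sim p+\lambda Ud$. We have $|d\Pi|\le p\Pi$ componentwise. Bounding relative entropy by $\chi^2$-divergence gives

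$$I(U;Z)\le\lambda^2\sum_{z:(p\Pi)(z)>0}\frac{(d\Pi)(z)^2}{(p\Pi)(z)}\le\lambda^2.$$

Thus $\Gamma(R)\ge\kappa\min\{1,\sqrt R\}$, and we may take $c=\kappa/(2\sqrt2)$. ∎

*Theorem 8:* For every $G$ and $r>0$,

$$\liminf_{t\to\infty}\bar\rho_G(t,r)\ge\Gamma_G(r),\qquad\liminf_{t\to\infty}a_G(t,r)\ge\tfrac12\Gamma_G(r).$$

Consequently, if $(\Pi,\Lambda)$ is nontrivial, the lower and upper limits as $t\to\infty$ of each of $a_G(t,r)$, $\bar\rho_G(t,r)$ and $\rho_G(t,r)$ lie between $c\,\Phi_G(r)$ and $2\Delta\,\Phi_G(r)$.

*Proof:* We generate each frame from a code whose rate is slightly too high to decode, so that the output appears to have no code structure. A short hint makes the frame decodable. A $G$-denoiser uses the hints to decode the neighboring frames, and an index code then gives it the codeword of the frame it cannot consult.

*Construction.* Fix $R$ and $\epsilon>0$ with $\|R\|_G+2n\epsilon<r$. For each $i$, choose a law in (11) with $I_i=I(U;Z\mid V)\le R_i$, and let $\gamma_i$ be its objective value. We suppress the dependence of this law on $i$.

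Frame $i$ has a message $(w_i,b_i)$, where $w_i$ takes $m_i=\lceil e^{t(I_i-\epsilon)}\rceil$ values and the hint $b_i$ takes $\lceil e^{2t\epsilon}\rceil$ values. Independently for each frame, draw $v_i\sim P_V^t$. Given $v_i$, draw independent codewords $u_i(w,b)\sim P^t_{U|V}(\cdot\mid v_i)$. Call the collection of all these sequences the codebook.

Given the codebook, consider two priors on the clean data.

- Under $\mu_1$, the messages are independent and uniform. Given the messages, the frames are independent, with $X_i\sim P^t_{X|U,V}(\cdot\mid u_i(w_i,b_i),v_i)$.
- Under $\mu_0$, the frames are independent, with $X_i\sim P^t_{X|V}(\cdot\mid v_i)$.

Let $\nu_1$ and $\nu_0$ be the corresponding laws of $Z$. For frame $i$, write

$$\imath(u,z)=\ln\frac{P^t_{Z|U,V}(z\mid u,v_i)}{P^t_{Z|V}(z\mid v_i)}.$$

Averaged over codebooks, $\imath/t$ evaluated at the transmitted codeword and its output tends to $I_i$ in probability.

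*The two outputs are indistinguishable.* The likelihood ratio of frame $i$ is the average of $e^{\imath(u,z)}$ over at least $e^{t(I_i+\epsilon)}$ codewords. Given $v_i$ and $z$, these terms are independent and have mean one. Split each term according to whether $\imath\le t(I_i+\epsilon/2)$.

The average of the truncated terms has variance at most $e^{-t\epsilon/2}$. The remainder has mean $\eta_t$, when $z$ is drawn under $\nu_0$ and the codebook is random. Here $\eta_t\to0$ is the probability that the transmitted pair has $\imath>t(I_i+\epsilon/2)$. The expected $\ell_1$ distance between the two laws of frame $i$ is therefore at most $e^{-t\epsilon/4}+2\eta_t$. Both $\nu_0$ and $\nu_1$ are products over the $n$ frames, so

$$E\|\nu_1-\nu_0\|_1\to0.\tag{12}$$

*No denoiser can use the code.* Under $\mu_0$ the clean symbols are independent, so every denoiser has expected loss at least

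$$B_0=\frac1{nt}\sum_{i,h}B(P_{X|V=v_{ih}}).$$

For any denoiser $g$, the estimate $\hat L_g$ is an unbiased function of $Z$, bounded by $\|\hat\Lambda\|_\infty$. Hence

$$E_{\mu_1}L_g=E_{\nu_1}\hat L_g\ge E_{\nu_0}\hat L_g-\|\hat\Lambda\|_\infty\|\nu_1-\nu_0\|_1\ge B_0-\|\hat\Lambda\|_\infty\|\nu_1-\nu_0\|_1.\tag{13}$$

The bound extends to randomized $g$ by averaging.

*One member of a small class can use it.* Let $J$ consist of all the hints $b_i$ and the broadcast value of an optimal index code for $(w_1,\dots,w_n)$. For large $t$, the number of values of $J$ is at most

$$\exp\big(t(\|R\|_G+2n\epsilon+o(1))\big)\le e^{tr}.$$

For each value $j$, define $f_j$ at frame $i$ as follows.

1. For each $l\in N(i)$, let $\hat w_l$ be the first $w$ with $\imath(u_l(w,b_l),z_l)\ge t(I_l-\epsilon/2)$. If there is none, use a fixed value.
2. Apply index decoder $i$ to the broadcast value and $\hat w_{N(i)}$, obtaining $\tilde w_i$.
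3. At position $h$, use a rule attaining $B(P_{X|U=u,V=v_{ih}})$, where $u$ is the $h$th symbol of $u_i(\tilde w_i,b_i)$.

This is a $G$-denoiser. Take $j=J$ and average over codebooks. In step 1, the correct codeword passes with probability tending to one. By Markov's inequality, some incorrect codeword passes with probability at most

$$(m_l-1)e^{-t(I_l-\epsilon/2)}\le e^{-t\epsilon/2}.$$

With probability tending to one, then, $\tilde w_i=w_i$ for all $i$. Using the correct codeword in a frame gives expected loss $E\,B(P_{X|U,V})$. Therefore

$$E\big[B_0-E_{\mu_1}L_{f_J}\big]\to\frac1n\sum_i\gamma_i.\tag{14}$$

The right side of (13) does not depend on $g$. By (12) and (14), there are codebooks for which every $g$ satisfies

$$E_{\mu_1}[L_g-L_{f_J}]\ge\frac1n\sum_i\gamma_i-o(1).$$

Since $J$ and $Z$ are independent given $X$, the left side is at most $\max_x[EL_g-\min_jEL_{f_j}]$. Taking suprema over the laws and over $R$ proves the first inequality of the theorem.

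*Estimators.* Suppose $a_G(t,r)<a$ for infinitely many $t$, and let $0<r'<r$. For such $t$ and any class of at most $e^{tr'}$ $G$-denoisers, select the member with the smallest estimate $T_f$. By the union bound, the regret is at most $2a+2\Lambda_{\max}e^{-t(r-r')}$. The first inequality gives

$$2a\ge\Gamma_G(r')\ge\frac{r'}r\,\Gamma_G(r).$$

Letting $r'\to r$ proves the second inequality. The final assertion follows from Lemma 7 and Theorem 5. ∎

For windows, this construction is exactly optimal.

*Theorem 9:* Suppose the vertices of $G$ can be partitioned into $q$ acyclic sets, and also into cliques of size $q$. Then, for $r>0$,

$$\lim_{t\to\infty}\bar\rho_G(t,r)=\Gamma(qr/n),$$

and the right side is an upper bound for every $t$. In particular, this holds for $N(i)=\{j\ne i:i-k_1\le j\le i+k_2\}$ with $q=\min\{k_1,k_2\}+1$, when $q$ divides $n$.

*Proof:* Broadcasting the modular sum of the messages in each clique gives $\beta(G)\le n/q$. Theorem 8, with $R_i=qr/n$, then gives the lower bound.

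For the upper bound, fix a class $\{f_j\}$. By the minimax theorem, it suffices to bound $\min_gE[L_g-L_{f_J}]$ for an arbitrary prior on $(X,J)$.

Order each acyclic set $A$ as in the definition. For $i\in A$, let $V_{ih}$ consist of the noisy frames outside $A$, the earlier noisy frames of $A$, and $Z_{i1},\dots,Z_{i,h-1}$. The chain rule gives

$$\sum_{i\in A}\sum_hI(J;Z_{ih}\mid V_{ih})\le H(J)\le tr.\tag{15}$$

Given $X_{ih}$, the symbol $Z_{ih}$ is independent of $(J,V_{ih})$. The rule used by $f_J$ at $(i,h)$ is a function of $(J,V_{ih})$, so its expected loss is at least $E\,B(P_{X_{ih}|J,V_{ih}})$. Let $g$ use the best rule given $V_{ih}$. By (11), its excess loss at this position is at most $\Gamma(I(J;Z_{ih}\mid V_{ih}))$. Sum (15) over the $q$ sets and use the concavity of $\Gamma$.

For the stated windows, the residue classes modulo $q$ are acyclic, and blocks of $q$ consecutive vertices are cliques. ∎

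The limiting regret for a window thus depends only on its shorter side.

## VI. Twice-universal denoising

In the sense of [3], a twice-universal denoiser meets the regret bound of each of several models at once, up to a small additional penalty. Here the models may also differ in their context graphs.

Let $\mathcal F_1,\dots,\mathcal F_{k_{\max}}$ be nonempty classes, where $\mathcal F_k$ consists of $G_k$-denoisers. Put

$$r_k=\frac{\ln|\mathcal F_k|}t,\qquad d_k=\frac{\ln(2k(k+1)nt)}t.$$

Let $f_{\rm TU}$ denoise with the member $f$ of a pair $(k,f)$, $f\in\mathcal F_k$, that minimizes

$$\hat L_f+\Delta\Phi_{G_k}(r_k+d_k).$$

*Theorem 10:* For all $n$, $t$, $x$ and $k$,

$$E\Big[L_{f_{\rm TU}}-\min_{f\in\mathcal F_k}L_f\Big]\le2\Delta\Phi_{G_k}(r_k)+2\Delta\Phi_{G_k}(d_k)+\frac{\Lambda_{\max}}{nt}.\tag{16}$$

*Proof:* By (8) and the union bound, except with probability $\sum_k1/(k(k+1)nt)\le1/(nt)$, we have

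$$|L_f-\hat L_f|\le\Delta\Phi_{G_k}(r_k+d_k)\quad\text{for all }k\text{ and all }f\in\mathcal F_k.$$

On this event, $L_{f_{\rm TU}}$ is at most the minimized criterion. That criterion is in turn at most $L_f+2\Delta\Phi_{G_k}(r_k+d_k)$ for every pair $(k,f)$. Subadditivity of $\Phi_{G_k}$ completes the proof. ∎

For fixed $n$ and $k$, the last two terms of (16) vanish as $t\to\infty$. Under the conditions of Theorem 8, the first term is within a constant factor of the worst-case minimax regret for classes of that size, even when the graph and the class are known in advance.

**Why not deinterleave?** Deinterleaving into acyclic sets gives (10) with $\beta(G)$ replaced by at most $\alpha(G)$, the size of the largest acyclic set. For windows nothing is lost, but other translation-invariant contexts behave differently.

Take $n=5^k$ positions on a circle, and let $j\in N(i)$ when the lowest nonzero base-5 digit of $(j-i)\bmod n$ is 1 or 4. This graph is the $k$th lexicographic power of the pentagon. Blasiak, Kleinberg and Lubetzky [21] showed that

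$$\alpha(G)=2^k\approx n^{0.43},\qquad\beta(G)=(5/2)^k\approx n^{0.57}.$$

Thus (10) improves the deinterleaving exponent by a power of $n$, already for $t=1$.

**Why not use the variance?** The twice-universality proof in [3] rests on a second moment. For general contexts, second moments can be much too optimistic. If $\omega(G)$ is the size of the largest clique, every $G$-denoiser satisfies

$$E(L_f-\hat L_f)^2\le\frac{\Delta^2\omega(G)}{nt}.\tag{17}$$

To prove this, expand $g_i=\sum_Ag_i^A$ in the orthogonal decomposition of [22], with $A$ ranging over sets of frames. The function $g_i$ depends only on the frames in $N(i)\cup\{i\}$, and has mean zero given the frames other than $i$. Hence $g_i^A=0$ unless $i\in A\subseteq N(i)\cup\{i\}$. For fixed $A$, the vertices $i$ with this property form a clique. Orthogonality and the Cauchy–Schwarz inequality give

$$E\Big(\sum_ig_i\Big)^2=\sum_AE\Big(\sum_ig_i^A\Big)^2\le\omega(G)\sum_iEg_i^2\le\omega(G)\,nt\Delta^2,$$

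which is (17).

Now take the Frankl–Wilson graph [23]; graphs of this kind were brought into index coding in [24]. For a prime $p$, its vertices are the $(p^2-1)$-subsets of a set of size $p^3$. Distinct sets $A,A'$ are adjacent when $|A\cap A'|\equiv-1\pmod p$. The graph is vertex-transitive. Since $n\ge p^{p^2-1}$,

$$d:=\binom{p^3}{p-1}\le n^{3/(p+1)}.$$

A clique has at most $p-1$ intersection sizes. A uniform family on $v$ points with at most $s$ intersection sizes has at most $\binom vs$ members [25], so $\omega(G)\le d$.

Also $\beta(G)\le d$. For messages in $\mathbb F_p$, broadcast the $d$ sums $y_T=\sum_{A'\supseteq T}w_{A'}$ with $|T|=p-1$. By Lucas' theorem, receiver $A$ obtains

$$\sum_{T\subseteq A}y_T=\sum_{A'}\binom{|A\cap A'|}{p-1}w_{A'}=w_A+\sum_{A'\in N(A)}w_{A'},$$

and can recover $w_A$.

As $p\to\infty$, every $G$-denoiser therefore has a loss estimate with mean squared error at most $n^{-1+o(1)}/t$, almost as if all terms were independent. Yet, by Theorem 8, for nontrivial $(\Pi,\Lambda)$ and long enough frames, some class of only $\exp(t\,n^{o(1)})$ such denoisers forces regret at least $c$ on every method.

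**Scope and open questions.** The lower bounds of Theorem 8 concern worst-case classes, whose members may use different rules at different positions. They do not give the regret of a particular class, such as the shift-invariant denoisers, and they do not settle the choice of the DUDE's window size.

Some condition on the frame length is necessary in Theorem 8. The complete graph has $\beta=1$, yet for $t=1$ on the binary symmetric channel any two denoisers can be combined with $\bar\rho\to0$ as $n\to\infty$ [6]. The optimal regret for general graphs and short frames remains open. So does the question of whether $\bar\rho_G(t,r)\to\Gamma_G(r)$ for every graph, as it does for those of Theorem 9.
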